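# Information Gathering under a Deadline Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

*In the information access problem of Etzioni, Hanks, Jiang, Karp, Madani and Waarts, each of n independent sources has an execution time, a dollar cost and a probability of answering a query. Expected time plus expected dollar cost can be minimized to within a constant factor. We show that this guarantee disappears when time is a hard deadline. For every fixed ε > 0, it is NP-hard to approximate the minimum expected dollar cost within $n^{1-\varepsilon}$, even if all success probabilities are 1/2 and the execution times are three consecutive integers. With two execution times, it is NP-hard within $2^{(\log n)^{1-\varepsilon}}$. Both results use dollar costs of O(n) bits.*

*The exponent of n is optimal, since ratio 2n + 1 is always attainable. With a single execution time, ratio 4 + ε is attainable. The same bounds hold for minimizing the shortfall from the full reward in the time-threshold reward model.*

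## 1. Introduction

A user who pays for information can save money by waiting for one source to fail before trying another. Etzioni et al. [5] asked how to schedule queries when waiting is also costly. Their table of objective functions has six cells, and they treat five. The remaining cell describes a user who must learn by a deadline whether any source has the answer, and who wants to spend as little as possible. This paper shows that their constant-factor guarantees cannot be extended to that cell unless P = NP.

There are $n$ sources. Source $i$ has a positive integer *execution time* $t_i$, a positive rational *dollar cost* $d_i$, and a rational *success probability* $p_i=1-q_i$. Successes are independent. There is an integer *deadline* $\tau\ge\max_i t_i$. Numbers are written in binary, and logarithms have base 2.

A *schedule* assigns start times $s_i\in[0,\tau-t_i]$ to some of the sources. Any number of sources may run at once. A scheduled source $i$ is queried, and paid for, unless an answer has arrived by time $s_i$. The probability of having no answer at time $t$ is
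$$F(t)=\prod_{j:\ s_j+t_j\le t}q_j .$$
Hence the expected dollar cost is $\sum_i d_iF(s_i)$, summed over the scheduled sources. We study two models.

* In **CT** (cost only, with a time threshold), every source must be scheduled, and we minimize the expected dollar cost. This is the missing cell.
* In the reward model **LT** of [5], sources are optional and an answer earns reward 1. A schedule has value $V=1-F(\tau)-\sum_i d_iF(s_i)$. We minimize the *shortfall* $1-V$, which has the same optimal schedules as $V$.

In both models the objective is the *loss*
$$\sum_i d_iF(s_i)+R\,F(\tau),\tag{1}$$
where $R=0$ in **CT** and $R=1$ in **LT**. By rescaling the dollar costs we may use any $R>0$ in **LT**. We write OPT for the minimum loss, $d_{\min}$ for the smallest dollar cost, and $\Delta=(R+\sum_i d_i)/d_{\min}$.

### 1.1 Our Results

Figure 1 summarizes the results. Unless P = NP, the class of instances with at most $k$ distinct execution times admits a constant ratio exactly when $k=1$. At $k=3$, the ratio of a simple greedy rule cannot be improved by any fixed power of $n$.

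| Distinct execution times | Ratio attainable in polynomial time | NP-hard ratio, even with all $p_i=1/2$ |
|---|---|---|
| one | $4+\varepsilon$ | |
| two | $\min\{2n+1,\ 8\lceil\log\Delta\rceil+3\}$ | $2^{(\log n)^{1-\varepsilon}}$ |
| three or more | $\min\{2n+1,\ 8\lceil\log\Delta\rceil+3\}$ | $n^{1-\varepsilon}$ and $(\log\Delta)^{1-\varepsilon}$ |

Figure 1: Approximating the loss in **CT** and **LT**, for each fixed $\varepsilon\in(0,1)$.

The lower bounds are the main results. An instance has no precedence constraints, capacities or correlations with which to encode a hard problem. When all $p_i=1/2$, the sources interact through a single number, the count of completed sources. We show that this one counter can simulate a monotone circuit. Dollar costs force each source to wait for a prescribed count, and a wire carries the value 1 by running one time unit early.

Three execution times let wires cross. With two, our layout has no crossings. Instead, a single payment sets many wires that are consecutive in time but far apart in the layout.

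The scope of the lower bounds is as follows.

* They concern the loss (1). They do not rule out better ratios for time plus cost, or for the value $V$ itself.
* The hard instances have polynomially bounded times, but dollar costs of $O(n)$ bits. The ratio $8\lceil\log\Delta\rceil+3$ shows that a wide range of costs is necessary.
* The deadline must be met exactly.
* For two execution times, a gap remains between our upper and lower bounds.

### 1.2 Related Work

Etzioni et al. [5] obtain ratio 32 for time plus cost. They prove that **LT** is NP-hard, and approximate its value within a constant factor when execution times are equal; see also [6].

Model **CT** is equivalent to testing a series system by a deadline. Agnetis, Hermans, Leus and Rostami [1] study this with unit times and a given number of testers. Their two-slot reduction shows that **CT** is NP-hard. They give a fully polynomial approximation scheme for two slots, and they ask for approximation algorithms in general. Our Theorem 3.4 gives one when the number of testers is unlimited. Wang [14] allows unequal times, and proves NP-hardness and gives an approximation scheme for two batches. To our knowledge, no approximation ratio above 1 had been excluded for either of our problems.

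When a set-up cost per batch replaces the deadline, there is an approximation scheme [12], and the problem is NP-hard [9]. The latter paper also proves inapproximability for submodular batch costs. Our costs are additive.

We reduce from the problem of satisfying a monotone formula or circuit with few true variables [2, 4, 7]. Goldwasser and Motwani [7] studied it as scheduling with explicit AND/OR precedence constraints. For two execution times we use the hardness theorem of Dinur and Safra [4]. For three we need a larger gap, and we include a proof of the required auxiliary statement (Lemma 2.6). It combines Umans's use of dispersers for a related circuit problem [13], Marx's use of perfect hashing to obtain monotone circuits [11], and the expanders of [8]. Composing a circuit with itself, as we then do, is a standard way to amplify a gap. Our contribution is the simulation of circuits by independent sources, and the resulting classification.

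Our algorithms use Knapsack rounding [10] and the doubling of budgets, as in [3, 5].

## 2. The Lower Bounds

We first show that sources can enforce a deterministic process, called a counter program. We then show that counter programs evaluate circuits laid out on the time axis. Finally, we give layouts that use two and three wire lengths.

We identify a truth assignment with its set $A$ of true variables. We write $[E]$ for the indicator of a condition $E$.

### 2.1 Counter Programs

A *counter program* consists of a deadline $\tau$ and $m$ *tasks*. Task $e$ has a positive integer duration and an integer *threshold* $\lambda_e\ge0$. A set $X$ of tasks with positive thresholds is designated as the *variables*. One task outside $X$ is *final*.

For $A\subseteq X$, *run $A$* starts each task $e$ at the first time $t\ge0$ at which at least $\lambda_e-[e\in A]$ tasks are complete. Since durations are positive, this rule determines the run uniquely.

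We require that in every run all tasks start, and that all tasks other than the final one are complete by time $\tau$. The set $A$ is *accepted* if the final task is also complete by time $\tau$. We require that $X$ be accepted. Let $\kappa$ be the minimum size of an accepted set.

**Lemma 2.1** *Given a counter program with $m$ tasks, let $b=4\lceil\log m\rceil+8$. For either model, one can construct in polynomial time an instance with $n=bm$ sources such that:*

1. *all $p_i=1/2$, the execution times and deadline are those of the program, and $\log\Delta=O(n)$;*
2. $\mathrm{OPT}\le b\kappa+1$;
3. *from any schedule one can compute in polynomial time an accepted set whose size is at most the loss of the schedule.*

**Proof.** Let $h=b/2$. Since $2^{h/2}\ge4m$ and $2^{h/2}>h/2$, we have $2^h>n$.

Replace task $e$ by $b$ identical sources, each with the duration of $e$, success probability 1/2, and dollar cost
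$$2^{b\lambda_e-h}\quad\text{if }e\notin X,\qquad\qquad 2^{b(\lambda_e-1)}\quad\text{if }e\in X.$$
In **LT**, set $R=2^{n-h}$. Every task starts in run $\emptyset$, so $\lambda_e<m$, and part 1 follows. If $\nu(t)$ is the number of sources that a schedule completes by time $t$, then $F(t)=2^{-\nu(t)}$.

For part 2, take an accepted set $A$ of size $\kappa$, and start each source when its task starts in run $A$. A source of task $e$ then has $\nu(s_i)\ge b(\lambda_e-[e\in A])$. It contributes at most 1 to the loss if $e\in A$, and at most $2^{-h}$ otherwise. Also $RF(\tau)\le2^{-h}$. The loss is therefore at most $b\kappa+(n+1)2^{-h}\le b\kappa+1$.

For part 3, return $X$ if the loss is at least $2^h$. Otherwise every term of (1) is less than $2^h$. Every scheduled source $i$ of task $e$ then satisfies
$$\nu(s_i)>b(\lambda_e-1)\quad\text{if }e\notin X,\qquad\qquad \nu(s_i)>b(\lambda_e-2)\quad\text{if }e\in X.$$
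Let $A$ consist of the variables $e$ that have a scheduled source with $\nu(s_i)\le b(\lambda_e-1)$. Such a source contributes at least 1, so $|A|$ is at most the loss. Every scheduled source $i$ of every task $e$ now satisfies
$$\nu(s_i)>b(\lambda_e-[e\in A]-1).$$
Thus the sources completed by time $s_i$ come from at least $\lambda_e-[e\in A]$ distinct tasks.

We claim that no source starts earlier than its task does in run $A$. Use induction in order of start time. The sources completed by $s_i$ started strictly before $s_i$. By induction, their tasks are complete by time $s_i$ in run $A$. There are at least $\lambda_e-[e\in A]$ of these tasks, so $e$ has started by then. This proves the claim.

Some source of the final task is scheduled. This is required in **CT**, and in **LT** we would otherwise have $RF(\tau)\ge2^{n-h}2^{-(n-b)}=2^h$. That source is complete by time $\tau$, so the claim shows that $A$ is accepted. ■

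### 2.2 Timed Circuits

A *timed circuit* is a finite directed graph whose nodes are nonnegative integers. Each arc $(u,v)$ has $u<v$, and its *length* is $v-u$. Node 0 is present and has value 0. Every other node is a gate or a reader.

A *gate* is the AND or OR of two predecessors, or a *copy* of one predecessor. A *clock* is node 0 or a copy of a clock, and so always has value 0.

Each variable $x$ is assigned a positive integer *length* $t_x$ and two clocks $u_x<u'_x$ that have no node strictly between them. Its *window* is
$$I_x=\{u_x+t_x+1,\ \dots,\ u'_x+t_x\}.$$
The windows must be pairwise disjoint. The *readers* are exactly the integers in the windows. A reader in $I_x$ has the value of $x$. It has one predecessor, which must be a clock.

The largest node $z$ is the *output*. We require that it have value 1 when all variables are true.

**Lemma 2.2** *Given a timed circuit with $g$ nodes and a positive integer $T$, one can construct in polynomial time a counter program with at most $3g+1$ tasks that accepts exactly the satisfying assignments of the circuit. Each duration is either $T$ or the length of an arc or variable. The deadline is $z+T-1$.*

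**Proof.** For a node $v$, let $\beta(v)$ be the number of arcs with head less than $v$, plus the number of windows lying entirely before $v$. Put
$$\lambda(v)=\begin{cases}0&\text{if }v=0,\\ \beta(v)+2&\text{if $v$ is an AND gate},\\ \beta(v)+1&\text{otherwise.}\end{cases}$$
The program has the following tasks.

* Each arc $(u,v)$ is a task with duration $v-u$ and threshold $\lambda(u)$.
* Each variable $x$ is a variable task with duration $t_x$ and threshold $\lambda(u'_x)$.
* The final task has duration $T$ and threshold $\lambda(z)$.

The only node in $[u_x,u'_x)$ is the clock $u_x$. In particular, no window ends in that interval. Hence $\beta(u'_x)=\lambda(u_x)$, that is,
$$\lambda(u'_x)-1=\lambda(u_x).\tag{2}$$

Fix $A$, and let $\mathrm{val}(v)$ be the value of node $v$. Consider the following timetable. Each arc leaving $u$ starts at $u-\mathrm{val}(u)$. Variable $x$ starts at $u_x$ if $x\in A$, and at $u'_x$ otherwise. The final task starts at $z-\mathrm{val}(z)$.

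In this timetable, arc $(u,v)$ is completed at $v-\mathrm{val}(u)$. Variable $x$ is completed at $\min I_x-1$ if $x\in A$, and at $\max I_x$ otherwise. The final task is not completed before $z$. Let $c(t)$ count the tasks completed by time $t$.

We claim that $c$ first reaches $\lambda(v)$ at time $v-\mathrm{val}(v)$. This is clear for $v=0$. For $v>0$, all arcs into $v$ are complete at time $v$, so $c(v)\ge\lambda(v)$. Completions occur at integer times. It therefore suffices to show that $c(v-2)\le\beta(v)$, and that $c(v-1)\ge\lambda(v)$ exactly when $\mathrm{val}(v)=1$.

Suppose $v$ is a gate. Every window lies entirely before or entirely after $v$. Hence $c(v-1)$ equals $\beta(v)$ plus the number of predecessors of value 1, and $c(v-2)\le\beta(v)$. Both assertions follow.

Suppose $v$ is a reader in $I_x$. Its incoming arc is completed at time $v$, so $c(v-1)=\beta(v)+[x\in A]$. If $x\in A$, then some task is completed exactly at time $v-1$. This task is $x$ itself when $v=\min I_x$, and otherwise it is the arc into the reader $v-1$. Thus $c(v-2)\le\beta(v)$ whether or not $x\in A$, and the claim is proved.

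By the claim and (2), the timetable obeys the starting rule, so it is run $A$. All tasks other than the final one are complete by time $z$. The final task meets the deadline $z+T-1$ exactly when $\mathrm{val}(z)=1$. ■

### 2.3 Two Execution Times

**Theorem 2.3** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the loss in **CT** or **LT** within $2^{(\log n)^{1-\varepsilon}}$, even if all $p_i=1/2$ and there are only two distinct execution times.*

We use the following theorem of Dinur and Safra [4]. For every fixed $\gamma\in(0,1)$, it is NP-hard to approximate the minimum number of true variables satisfying a monotone formula of size $s$ within $2^{(\log s)^{1-\gamma}}$.

**Proof.** Take a monotone formula with fan-in two, variables $x_0,\dots,x_{M-1}$ and $W-1$ leaves. Put
$$P=2M+2,\qquad T=PW-1,\qquad Z=2T^2 .$$
We build an equivalent timed circuit whose lengths are $T$ and $T+W$.

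For $\ell\ge0$ and $0\le k<T$, let *cell* $(\ell,k)$ be the integer $\ell T+kW$. We call $\ell$ its *layer* and $k$ its *column*. Since $PW\equiv1\pmod T$, distinct cells are distinct integers, and the columns correspond to the residues modulo $T$. The two lengths allow $(\ell,k)$ to have predecessors $(\ell-1,k)$ and $(\ell-1,k-1)$.

**The clocks.** For $1\le\ell<T$ and $0\le k\le\ell$, let $(\ell,k)$ copy $(\ell-1,\min\{k,\ell-1\})$. This puts a clock in every column, and all these nodes are less than $Z$. Let
$$J=\{0\}\cup\bigcup_{i=0}^{M-1}\{(2i+1)W,\dots,(2i+2)W\}.$$
All members of $J$ are less than $T$. For each $a\in J$, extend the column of residue $a$ by copies up to the node $Z+a$.

**The readers.** Give $x_i$ the clocks $Z+2iW$ and $Z+(2i+1)W$, and the length $T+W$. No node lies between these clocks. The window of $x_i$ consists of the integers
$$v_{ij}=Z+T+(2i+1)W+j,\qquad 1\le j\le W.$$
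The windows are disjoint. Make $v_{ij}$ a reader whose predecessor is the clock $v_{ij}-T$.

For $j<W$, the reader $v_{ij}$ lies in column $jP+2i+1$. Indeed, this number is less than $T$, and
$$(jP+2i+1)W\equiv j+(2i+1)W\pmod T.$$
If the $j$th leaf from the left is labeled $x_i$, represent it by $v_{ij}$. Since $2i+1<P$, the columns of the representatives increase with $j$, whatever the labels are.

**The gates.** Extend the representatives by copies within their columns to a common layer. From then on, each layer holds the values of a list of subformulas that partition the leaves, in left-to-right order.

While the list has more than one member, it contains two consecutive siblings. Move the left sibling one column to the right per layer until it is next to the right sibling. In the following layer, combine the two by a gate in the column of the right sibling. Meanwhile, copy all other members within their columns. The last value obtained is the output.

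Every node added in this stage descends from a reader, and so exceeds $Z+2T$. It therefore meets no earlier node, no window, and no interval between the clocks of a variable. There are fewer than $W$ merges, each taking at most $T$ layers. The circuit has $O(T^2+W^2T)$ nodes.

Apply Lemmas 2.2 and 2.1. For a formula of size $s$, the resulting instance has $n=s^{O(1)}$ and $b=O(\log s)$. Since $\kappa\ge1$, a schedule within a factor $\rho$ of optimal yields a satisfying assignment of size at most $\rho(b+1)\kappa$. For $\rho=2^{(\log n)^{1-\varepsilon}}$ and large $s$, we have $\rho(b+1)\le2^{(\log s)^{1-\varepsilon/2}}$. The theorem of Dinur and Safra completes the proof. ■

### 2.4 Three Execution Times

**Theorem 2.4** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the loss in **CT** or **LT** within $n^{1-\varepsilon}$, or within $(\log\Delta)^{1-\varepsilon}$. This holds even if all $p_i=1/2$ and all execution times lie in $\{T-1,T,T+1\}$, for an integer $T$ depending on the instance.*

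A polynomial increase in size would spoil the exponent. The proof therefore has three steps. We give a layout that is efficient for computations with little memory. We then construct circuits whose gap is nearly their number of inputs. Finally, repeated composition makes both the memory and the internal size of these circuits negligible.

#### 2.4.1 Laying Out a Register Program

A *register program* has $w$ Boolean registers, initially 0, and a nonempty sequence of instructions. An instruction sets one register to a variable, to the value of another register, or to the AND or OR of two other registers. Each variable is loaded exactly once. A designated register holds the result, which we assume is 1 when all variables are true.

**Lemma 2.5** *A register program with $w$ registers and $\mu$ instructions can be converted in polynomial time into an equivalent timed circuit with $O(w^2\mu)$ nodes and lengths in $\{T-1,T,T+1\}$, where $T=w+3$.*

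**Proof.** Let cell $(\ell,k)$ now be the integer $\ell T+k$, for $0\le k\le w+1$. Its permitted predecessors are $(\ell-1,k')$ with $|k-k'|\le1$.

For $1\le\ell\le w+1$ and $k\le\ell$, let $(\ell,k)$ copy $(\ell-1,\min\{k,\ell-1\})$. Layer $w+1$ is then a full layer of clocks. Columns 0 and 1 will remain clocks, and the other columns will hold the registers in some order. In later layers, each cell copies the previous cell of its column unless we specify otherwise.

One layer can exchange two adjacent registers. Hence $O(w)$ layers suffice to put the target of a copy, AND or OR instruction next to each of its operands. One more layer executes the instruction.

To load a variable $x$, first bring the target to column 2, say in layer $\ell$. Give $x$ the clocks $(\ell,0)$ and $(\ell,1)$, and the length $T+1$. Its window is the single cell $(\ell+1,2)$. Make this cell a reader with predecessor $(\ell,1)$.

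Finish with a layer containing only a copy of the result. There are $O(w\mu)$ layers of $O(w)$ nodes each. ■

#### 2.4.2 Circuits with a Large Gap

For a monotone circuit $C$, let $\kappa(C)$ be the minimum size of a satisfying set. The size of $C$ counts its inputs and its gates, which have fan-in two.

We use the expanders of Guruswami, Umans and Vadhan [8, Theorem 1.3]. For fixed $\eta>0$ and all $2\le K\le2^{N+1}$, there is a bipartite graph with left side $\{0,\dots,2^{N+1}-1\}$ and the following properties.

* The left degree is $\delta=O((N\log K)^{1+1/\eta})$.
* The right side has $M\le\delta^2K^{1+\eta}$ vertices.
* Every set of $k\le K$ left vertices has at least $\delta k/2$ neighbors.
* The neighborhood $\Gamma(x)$ is computable in time polynomial in $N$.

**Lemma 2.6** *For every fixed $\eta\in(0,1)$ there are a constant $c$ and a polynomial-time algorithm with the following behavior. Given a 3-CNF formula $\varphi$ on a sufficiently large number $N$ of variables, it outputs an integer $K\ge N$ and a monotone circuit $C$ without constants. The circuit has $M\le K^{1+2\eta}$ inputs and size at most $K^c$. If $\varphi$ is satisfiable then $\kappa(C)\le K^\eta$, and otherwise $\kappa(C)\ge K/2$.*

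**Proof.** Remove repeated clauses. Let $K$ be a fixed power of $N$, large enough that the expander satisfies $N\delta^2\le K^\eta$. The inputs of $C$ are the right vertices, so $K/2\le M\le K^{1+2\eta}$.

Identify a bit string $x$ of length at most $N$ with the integer whose binary expansion is $1x$. Appending a bit $a$ then maps $x$ to $2x+a$. Given a set $A$ of inputs, call $x$ *covered* if $\Gamma(x')\subseteq A$ for every nonempty prefix $x'$ of $x$, including $x$ itself.

Let $\hat x$ be the encoding of $x$ in which each bit $a$ is replaced by the pair $(a,1-a)$. By De Morgan's laws, any polynomial-time predicate of $x$ is computed from $\hat x$ by a monotone circuit that can be constructed in polynomial time. Let $H_{j,y}$ be such a circuit for the predicate $y\notin\Gamma(x)$ on strings of length $j$. Let $H_\varphi$ be such a circuit for $\varphi$.

**Construction.** For each of the first $(N+1)K^2$ primes $\pi$, we build a circuit $C_\pi$. It has a *slot* $(j,\rho)$ for every $0\le j\le N$ and every residue $\rho$ modulo $\pi$. The slot consists of a flag $f_{j,\rho}$ and a vector $z_{j,\rho}$ of $2j$ wires. Set $f_{0,\rho}=[\rho=1]$.

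For $j\ge1$ and $a\in\{0,1\}$, define
$$g_{j,\rho,a}=f_{j-1,\rho}\wedge\bigwedge_y\Big([y\in A]\vee H_{j,y}(z_{j-1,\rho},\hat a)\Big),$$
where $y$ ranges over the right vertices. Then set, coordinate by coordinate,
$$(f_{j,\sigma},z_{j,\sigma})=\bigvee_{(\rho,a):\ 2\rho+a\equiv\sigma\ (\mathrm{mod}\ \pi)}g_{j,\rho,a}\wedge(1,z_{j-1,\rho},\hat a).$$
Finally, let
$$C_\pi=\bigvee_\rho\big(f_{N,\rho}\wedge H_\varphi(z_{N,\rho})\big),\qquad C=\bigwedge_\pi C_\pi .$$
The primes are polynomially bounded, so $C$ has size polynomial in $K$.

**The satisfiable case.** For every prime $\pi$ and every covered string $x$ of length $j$, slot $(j,x\bmod\pi)$ is coordinatewise at least $(1,\hat x)$. This follows by induction on $j$. Indeed, suppose the one-bit extension $xa$ is covered. Then every $y$ either belongs to $A$ or lies outside $\Gamma(xa)$. By monotonicity the corresponding $g$ equals 1, and the encoding of $xa$ is passed to its slot.

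Any satisfying assignment of $\varphi$ can be covered by a set of at most $N\delta\le K^\eta$ inputs. This set satisfies every $C_\pi$.

**The unsatisfiable case.** Let $|A|<K/2$. By expansion, fewer than $K$ nonempty strings are covered. The product of their positive pairwise differences is less than $2^{(N+1)K^2}$. Hence one of our primes $\pi$ divides none of these differences.

For this prime, we claim that slot $(j,\rho)$ equals $(1,\hat x)$ if some covered string $x$ of length $j$ has residue $\rho$, and is zero otherwise. This holds for $j=0$. Assume it for $j-1$. Then $g_{j,\rho,a}=1$ exactly when slot $(j-1,\rho)$ holds a string $x$ whose extension $xa$ is covered. Distinct covered extensions have distinct residues, so each new slot receives at most one nonzero term. This proves the claim.

Thus $H_\varphi$ is evaluated on a valid encoding whenever the corresponding flag is 1. Since $\varphi$ is unsatisfiable, $C_\pi$ rejects $A$, and so does $C$.

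It remains to remove constants. Replace 1 by the OR of all inputs and 0 by their AND. The new circuit rejects the empty set, accepts the full set, and agrees with $C$ elsewhere. Since $M\ge K/2$, both bounds are preserved. ■

#### 2.4.3 Proof of Theorem 2.4

Put $\eta=\varepsilon/7$ and apply Lemma 2.6. Let $s\le K^c$ be the size of $C$. Fix an integer $r\ge3c/\eta$ and put $Q=K^r$, so that $s^3\le Q^\eta$.

Let $C^{(1)}=C$. Obtain $C^{(k)}$ by replacing each input of $C$ with a copy of $C^{(k-1)}$ on its own variables. Because the copies have disjoint variables,
$$\kappa(C^{(r)})=\kappa(C)^r .$$

Evaluate $C^{(r)}$ depth first, using one bank of $s$ registers for each of the $r$ levels. A call obtains its $M$ inputs one at a time and stores them in its bank. It does so by recursive calls or, at the lowest level, by loading variables. It then evaluates the gates of $C$. Each variable is loaded once. The program has $rs$ registers and at most $s(1+M+\dots+M^{r-1})\le rsM^r$ instructions.

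Lemma 2.5 gives a timed circuit with $O(r^3s^3M^r)=O(Q^{1+3\eta})$ nodes. Lemmas 2.2 and 2.1 then give, in polynomial time, an instance of the required form with $b=O(\log Q)$. For large $N$:

* $n\le Q^{1+4\eta}$;
* if $\varphi$ is satisfiable, then $\mathrm{OPT}\le bQ^\eta+1\le Q^{2\eta}$;
* if $\varphi$ is unsatisfiable, then $\mathrm{OPT}\ge Q/2^r>Q^{1-\eta}$.

Since $n^{1-\varepsilon}\le Q^{(1+4\eta)(1-7\eta)}\le Q^{1-3\eta}$, an algorithm with ratio $n^{1-\varepsilon}$ distinguishes the two cases. The assertion about $\Delta$ follows by applying this argument with $\varepsilon/2$, because $\log\Delta=O(n)$. ■

## 3. Approximation Algorithms

Rounding all start times down to integers preserves every relation $s_j+t_j\le s_i$, and so does not increase the loss. Fix an optimal schedule with integer start times $s_i^*$ and failure function $F^*$.

In **LT**, each algorithm also considers the empty schedule. We may therefore assume that the optimal schedule is nonempty. Its first source is always paid for, so $d_{\min}\le\mathrm{OPT}\le\Delta d_{\min}$. Put
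$$L=\lceil\log\Delta\rceil,\qquad B_j=2^jd_{\min}\quad(0\le j\le L).$$
The first two algorithms try every $B=B_j$ and return the best feasible schedule found. We analyze a choice with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.

For a set $S$ of sources, write $q(S)=\prod_{i\in S}q_i$ and $d(S)=\sum_{i\in S}d_i$. We need the usual Knapsack rounding [10].

**Lemma 3.1** *Given nonnegative source costs, a budget $B>0$ and $\varepsilon>0$, one can find, in time polynomial in the input size and $1/\varepsilon$, a set $S$ of cost at most $(1+\varepsilon)B$ such that $q(S)\le q(S')$ for every set $S'$ of cost at most $B$.*

**Proof.** Round the costs down to multiples of $\varepsilon B/n$. By dynamic programming, minimize $q(S)$ over the sets of rounded cost at most $B$. Undoing the rounding adds at most $\varepsilon B$. ■

### 3.1 Arbitrary Execution Times

The *greedy schedule* examines time 0 and the subsequent completion times in increasing order. At time $t$, it starts every unstarted source $i$ with $d_iF(t)\le B$ and $t+t_i\le\tau$.

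**Theorem 3.2** *In both models, the greedy schedule achieves ratio $2n+1$.*

**Proof.** We show by induction on $s_i^*$ that each source $i$ of the optimal schedule is started by time $s_i^*$. The sources that the optimal schedule completes by $s_i^*$ have smaller optimal start times. By induction, $F(s_i^*)\le F^*(s_i^*)$, so $d_iF(s_i^*)\le\mathrm{OPT}\le B$. Hence $i$ qualifies at the last examined time not exceeding $s_i^*$.

It follows that the schedule is feasible and that $F(\tau)\le F^*(\tau)$. Each source contributes at most $B$, so the loss is at most $nB+\mathrm{OPT}$. ■

**Theorem 3.3** *In both models, ratio $8\lceil\log\Delta\rceil+3$ is attainable in polynomial time.*

**Proof.** For $\ell=1,\dots,L$ in turn, we seek a time $a_\ell$ by which the failure probability will be at most $2^{-\ell}$. Set $a_0=0$, and define
$$G_\ell(t)=\min\{2^{-k}:\ k<\ell,\ a_k\le t\}.$$

To *test* an integer time $a$, consider the sources with $t_i\le a$, with costs $d_iG_\ell(a-t_i)$. Apply Lemma 3.1 with budget $2B$ and $\varepsilon=1$. The test passes if the resulting set has $q(S)\le2^{-\ell}$.

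Time 0 fails. If $\tau$ fails, end the search and skip the remaining values of $\ell$. Otherwise, bisection finds a passing time $a_\ell$ such that $a_\ell-1$ fails. Each source $i$ in the set found for $a_\ell$ *requests* the start time $a_\ell-t_i$.

Start each source at its earliest request. In **CT**, start each source without a request at $\tau-t_i$.

Let $a_\ell^*$ be the first time at which $F^*\le2^{-\ell}$. We claim that whenever $\ell\le L$ and $a_\ell^*$ exists, $a_\ell$ is defined and $a_\ell\le a_\ell^*$. Use induction on $\ell$. Take an integer $a\in[a_\ell^*,\tau]$, and let $S^*$ be the set of sources that the optimal schedule completes by $a_\ell^*$. For each $i\in S^*$ there is $k<\ell$ with $2^{-k-1}<F^*(s_i^*)\le2^{-k}$. Then
$$a_k\le a_k^*\le s_i^*\le a-t_i,$$
so $G_\ell(a-t_i)\le2F^*(s_i^*)$. Thus $S^*$ costs at most $2B$ in the test, and $a$ passes. This proves the claim.

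By construction $F(a_k)\le2^{-k}$, and so $F\le G_\ell$. The sources whose earliest request comes from stage $\ell$ therefore contribute at most $4B$ in total.

The claim also gives $F(t)\le2F^*(t)+2^{-L}$ for $0\le t\le\tau$. Since $\tau-t_i\ge s_i^*$, the sources without a request and the term $RF(\tau)$ together contribute at most
$$2\,\mathrm{OPT}+2^{-L}\Delta d_{\min}\le3\,\mathrm{OPT}.$$
The loss is at most $4BL+3\,\mathrm{OPT}\le(8L+3)\,\mathrm{OPT}$. ■

### 3.2 Equal Execution Times

**Theorem 3.4** *If all execution times are equal, then in both models ratio $4+\varepsilon$ is attainable in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Let $t$ be the common execution time. Rounding start times down to multiples of $t$ does not increase the loss. We may therefore take the optimal schedule to be a sequence of at most $k=\min\{n,\lfloor\tau/t\rfloor\}$ nonempty batches.

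For each budget $B_j$, obtain a set $S_j$ from Lemma 3.1, using the costs $d_i$ and accuracy $\varepsilon/4$. If $B_j\ge\sum_i d_i$, take $S_j$ to be the set of all sources.

A sequence $j_1<\dots<j_g$ with $g\le k$ defines a schedule whose $a$th batch is $S_{j_a}$, less any sources used earlier. Its loss is at most
$$\Phi=\sum_{a=1}^g d(S_{j_a})\,q(S_{j_{a-1}})+R\,q(S_{j_g}),$$
where $S_{j_0}=\emptyset$. Minimize $\Phi$ by dynamic programming over the last index and the length of the sequence. In **CT**, require that $S_{j_g}$ contain all sources.

To bound the minimum, assign to each nonempty prefix of the optimal batch sequence the least $j$ such that its dollar cost is at most $B_j$. That cost exceeds $B_j/2$. Let $j_1<\dots<j_g$ be the indices that occur; this is an admissible sequence. Let $U_a$ be the set of sources in the longest prefix with index $j_a$, and let $U_0=\emptyset$. Then $q(S_{j_a})\le q(U_a)$.

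Let $D$ be the random dollar cost of the optimal schedule, and let $E_a$ be the event that all sources in $U_{a-1}$ fail. On $E_a$ the optimal schedule runs its next batch, so $B_{j_a}<2D$. The budgets are geometric, so $\sum_a B_{j_a}[E_a]\le4D$ in every outcome. Taking expectations gives
$$\Phi\le(1+\varepsilon/4)\sum_a B_{j_a}\,q(U_{a-1})+R\,q(U_g)\le(4+\varepsilon)\,\mathrm{OPT}.\qquad■$$
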